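# Dimension-Free Importance Sampling for Event Counts under Log-Concave Frailty

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the probability that at least $k$ of $n$ names fail by a fixed horizon. The names are conditionally independent given $d$ shared frailty factors, which enter the intensities additively with constant nonnegative loadings. When the time-integrated factors have a log-concave law, we give an unbiased estimator that attains relative error $\varepsilon$ in $O(k^3/\varepsilon^2)$ sweeps of a two-block sampler. This bound does not depend on $n$, $d$, the loadings, the horizon or the rarity of the event. For independent factors, a sweep takes $O(n(k+d))$ operations and $d$ one-dimensional draws. A variant estimates loss tails with arbitrary exposures at polynomial cost, provided the idiosyncratic hazards are bounded below.

Independent square-root factors qualify under the Feller condition, and this condition is sharp. For every stationary square-root factor law that violates it, approximating the probability within a factor $e^{cn}$ is NP-hard for some $c>0$. Direct contagion between names is not covered.

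## 1. Introduction

Defaults, component failures and insurance claims cluster, partly because many units are exposed to the same unobserved risks, or *frailties* [DEHS09]. A large portfolio may have a frailty for each industry, region and supplier. The chance of $k$ or more events is then a high-dimensional integral of a sum over exponentially many sets of names. Each name fails at most once, so affine transform formulas give the moment generating function of the count only as a sum of $2^n$ terms.

Kim and Shkolnik [KS21] look for a tail estimator that needs neither this function nor any tuning. Their conditional importance sampling (cIS) scheme forces $k$ events to occur at uniform times, and leaves the dynamics of the factors unchanged. They obtain bounded relative error for short horizons at fixed $k$, and they describe a tradeoff between simple algorithms and optimal ones. But a large count is often caused by unusual factors. The relative variance of cIS can then grow exponentially in $k$ (Example 1).

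This paper asks when a simple and provably efficient estimator exists for models with many frailties. There are three results.

1. If the integrated factors are log-concave, then $O(k^3/\varepsilon^2)$ sweeps give an unbiased estimate with relative error $\varepsilon$, uniformly over all such models (Theorem 4.1). The only parameter of the algorithm is its run length.
2. If, in addition, the idiosyncratic hazards are bounded below, loss tails with arbitrary exposures can be estimated at polynomial cost (Theorem 4.2).
3. For independent stationary square-root factors, the Feller condition $2\kappa\theta\ge\sigma^2$ is the exact boundary between polynomial cost and NP-hardness (Theorem 4.3 and Corollary 5.1). In [KS21] this condition serves only to keep intensities positive.

The main observation is that the probability of at least $k$ failures is log-concave in the cumulative hazards, although the event is a union of $\binom nk$ scenarios. This fact shows that conditioning on the event preserves log-concavity of the factors. It also bounds the information that the first $k$ events carry about the factors, and it bounds the variance incurred by forcing one more event.

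Efficient estimators are known for Gaussian copula portfolios [GL05, GKS08], affine and Hawkes processes [ZBGG15, KLM22, FS25], and broad classes of loss functions [DM21]. Resampling at successive event times is studied in [DGL12]. The efficiency guarantees in this literature are asymptotic and, to our knowledge, none gives a cost polynomial in the number of shared factors. The closest precedent for our threshold is in topic models. For $k=n$, gamma factors and vanishing hazards, our probability is proportional to a latent Dirichlet allocation likelihood. Sontag and Roy [SR11] note that the corresponding posterior is log-concave for Dirichlet parameters at least one, and prove hardness in a restricted regime of small parameters.

Several tools are borrowed. The sweep is a data augmentation step [TW87]. Isoperimetric and Poincaré methods for such chains appear in [LZ24, Pos26]. Our Lemma A.1 is a Poincaré form of the cross-ratio isoperimetry of [LV07]. The estimator is a form of linked importance sampling [Nea05]. The log-concavity statement is closely related to the theory of Lorentzian polynomials [BH20], but we prove it directly.

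Section 2 sets up the model, and Section 3 constructs the sampler. Section 4 gives the upper and lower bounds, which Section 5 applies to specific dynamics. Section 6 lists open questions. The appendices contain the proofs and the implementation.

## 2. Problem Formulation

**2.1. Preliminaries.** Name $i$ fails at time $T_i$. Write $N^i_t=1_{\{T_i\le t\}}$ and $\overline N_t=\sum_{i=1}^nN^i_t$. Given the processes on the right side below, the $T_i$ are independent with hazard rates

$$X^i_t=x^i_t+\sum_{a=1}^d\omega_{ia}\eta^a_t,\qquad \omega_{ia}\ge0 .$$

The idiosyncratic processes $x^i\ge0$ are independent of one another and of the factors $\eta^a\ge0$. This is the multi-factor structure of [DG01]. With $d=1$, it contains the model of [KS21, Section 5.1] with zero jump sensitivities.

Fix $T>0$. Put $\xi_a=\int_0^T\eta^a_t\,dt$ and $b_i=-\log \mathrm E\exp(-\int_0^Tx^i_t\,dt)$. We take the $b_i$ as known. Given $\xi$, the names fail by time $T$ independently, with probabilities $1-e^{-\Lambda_i}$, where

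$$\Lambda_i=b_i+\sum_a\omega_{ia}\xi_a. \tag{1}$$

Only this representation is used below. We assume that the law $\mu$ of $\xi$ is carried by $(0,\infty)^d$, and we discard names with $\Lambda_i\equiv0$. The upper bounds require the following condition.

**(LC)** The law $\mu$ has a log-concave density.

The factors may be dependent under (LC).

**2.2. Objective.** Define

$$F_j(\xi)=\mathrm P(\overline N_T\ge j\mid\xi),\qquad Y_j=\mathrm E F_j(\xi),\qquad G_j=F_{j+1}/F_j .$$

For $1\le k\le n$ and $\varepsilon\in(0,1]$, we want an unbiased estimator of $Y_k$ with variance at most $\varepsilon^2Y_k^2$. We count real arithmetic operations and draws from the tilted laws

$$\mu_{m,s}(d\xi)\ \propto\ \prod_a\xi_a^{m_a}e^{-s_a\xi_a}\,\mu(d\xi),\qquad m\in\mathbb Z_+^d,\ s\in\mathbb R_+^d. \tag{2}$$

For independent factors, such a draw consists of $d$ one-dimensional draws. Appendix B treats their implementation and finite precision.

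## 3. Conditional Sampling Measures

Let $\pi_j=F_j\mu/Y_j$ be the law of the factors given $\{\overline N_T\ge j\}$. Then $Y_{j+1}/Y_j=\pi_j(G_j)$, so we can force the events one at a time.

To sample $\pi_j$, give name $i$ an independent exponential clock $U_i$ of rate $\Lambda_i$. Given $\xi$, the indicators $1_{\{U_i\le1\}}$ have the law of the $N_T^i$. Assign each event an independent *cause*. It is $a$ with probability $\omega_{ia}\xi_a/\Lambda_i$, and $0$ with probability $b_i/\Lambda_i$.

Let $\tau_j$ be the $j$th smallest clock. The *record* $z$ lists the times, names and causes of the first $j$ events. On $\{\tau_j\le1\}$ it has density

$$\mathcal L(z\mid\xi)=c(z)\prod_{a=1}^d\xi_a^{m_a}e^{-s_a\xi_a},\qquad \int\mathcal L(z\mid \xi)\,dz=F_j(\xi). \tag{3}$$

Here $m_a$ counts the recorded events with cause $a$, the exposure is $s_a=\sum_i\omega_{ia}\min(U_i,\tau_j)$, and $c(z)$ does not depend on $\xi$.

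A *sweep* $K_j$ draws $z$ from $\mathcal L(\cdot\mid\xi)/F_j(\xi)$ and then redraws $\xi$ from $\mu_{m,s}$. The sweep $K_0$ draws afresh from $\mu$.

**Theorem 3.1.** *Statement (i) holds for every $\mu$. Statements (ii) and (iii) hold under (LC).*

*(i) Each $F_j$ is log-concave. For $0\le j<n$ and every direction $v$,*

$$(\partial_v\log G_j)^2\le-\partial_v^2\log F_{j+1}. \tag{4}$$

*(ii) $K_j$ is reversible for $\pi_j$. Its norm on mean-zero functions in $L^2(\pi_j)$ is at most $1-1/(9j+1)$.*

*(iii) Let $g_j=G_j/\pi_j(G_j)$. Then $\|g_j\|_{L^{5/2}(\pi_j)}$ is bounded by an absolute constant, and $\|g_j\|_{L^q(\pi_j)}\le12(j+2)q$ for all $q\ge1$.*

Appendix A.1 contains the proof. The next two examples show why the factors must be moved and that (ii) has the right order.

**Example 1.** (Unchanged factor law) Suppose an estimator draws $\xi$ from $\mu$ and has conditional mean $F_k(\xi)$, as cIS does here. By Jensen's inequality, its relative second moment is at least $\mathrm EF_k^2/Y_k^2$. Take one standard exponential factor, $b_i=0$ and $\omega_{i1}=\omega\downarrow0$. Then $F_k\sim\binom nk(\omega\xi)^k$, and this ratio tends to $\binom{2k}k$.

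**Example 2.** (Two identical factors) Take two independent standard exponential factors with $b_i=0$ and $\omega_{i1}=\omega_{i2}$. Under $K_j$, the ratio $\xi_1/(\xi_1+\xi_2)$ follows the beta-binomial chain. Its centered value is an eigenfunction with eigenvalue $j/(j+2)$.

**Algorithm 1.** Estimation of $Y_1,\dots,Y_k$ with run length $L$.

1. Draw $\xi$ from $\mu$ and set $\hat Y_0=1$.
2. For $j=0,\dots,k-1$:
   - Run $2L$ sweeps of $K_j$ from $\xi$, and keep the last $L$ states $\xi^1,\dots,\xi^L$.
   - Set $\hat Y_{j+1}=\hat Y_j\cdot L^{-1}\sum_lG_j(\xi^l)$.
   - Set $\xi=\xi^l$ with probability proportional to $G_j(\xi^l)$.
3. Return $\hat Y_1,\dots,\hat Y_k$.

## 4. Efficiency Properties

**4.1. Event counts.** The main result is nonasymptotic.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Under (LC), if $L\ge Ck^2$, then for all $j\le k$,*

$$\mathrm E\hat Y_j=Y_j,\qquad \operatorname{Var}(\hat Y_j)\le \frac{Ck^2}{L}\,Y_j^2 .$$

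*Thus $O(k^3/\varepsilon^2)$ sweeps give relative error $\varepsilon$. Each sweep, with its weight, takes $O(n(k+d))$ operations and one draw from (2).*

The expectation of any nonnegative nondecreasing function of $\overline N_T$ is a nonnegative combination of the $Y_j$. A single run with $k=n$ therefore estimates each such expectation with relative error $\varepsilon$. Tranche losses on equal notionals are an example.

**4.2. Unequal exposures.** For a weighted count, we show that the conditional tail probability is within a polynomial factor of a log-concave function. This suffices for polynomial cost.

**Theorem 4.2.** *Assume (LC), and that $b_i\ge b$ for all $i$, where $b\in(0,1]$. Let $c_i>0$ and $0<x\le\sum_ic_i$. Then $\mathrm P(\sum_ic_iN_T^i\ge x)$ has an unbiased estimator with relative error $\varepsilon$ that uses*

$$O\big(n^6b^{-4}\varepsilon^{-2}\log^2(2n)\big)$$

*draws from (2). Its expected number of other operations is polynomial in $n$, $d$, $1/b$, $1/\varepsilon$ and $\log(\max_i c_i/\min_i c_i)$.*

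**4.3. Failure of log-concavity.** The lower bound applies to all algorithms.

**Theorem 4.3.** *Let $\nu$ be a law on $(0,\infty)$ such that, for some $\alpha<1$ and $\beta,C_1,C_2>0$,*

$$C_1y^{\alpha-1}e^{-\beta y}\le\nu((y,\infty))\le C_2y^{\alpha-1}e^{-\beta y},\qquad y\ge1. \tag{5}$$

*Let the $\xi_a$ be i.i.d. with law $\nu$. There is $c>0$ such that approximating $Y_k$ within a factor $e^{cn}$, given $k$ and rational $(b_i,\omega_{ia})$, is NP-hard. This holds even if $k=n$, each name loads on two factors, and all nonzero loadings equal a fixed constant.*

In particular, no randomized polynomial-time estimator has bounded relative error for these models unless $\mathrm{NP}=\mathrm{RP}$.

## 5. Examples

**5.1. Square-root frailty.** Consider factors of the form

$$d\eta_t=\kappa(\theta-\eta_t)\,dt+\sigma\sqrt{\eta_t}\,dW_t,\qquad\kappa,\theta,\sigma>0. \tag{6}$$

**Corollary 5.1.** *(i) Let the factors be independent solutions of (6), possibly with different parameters. Let each start from a fixed value or from its stationary law. If each satisfies $2\kappa\theta\ge\sigma^2$, then (LC) holds.*

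*(ii) Fix $T$ and any parameters with $2\kappa\theta<\sigma^2$. Let the factors be i.i.d. solutions of (6), started from the stationary law or from zero. Then (5) holds with $\alpha=2\kappa\theta/\sigma^2$, so Theorem 4.3 applies.*

We do not claim that the Feller condition is necessary for a fixed positive starting value.

**5.2. Self-exciting sector shocks.** Suppose the sectors emit shocks independently, and sector $a$ does so at rate $\lambda_a+\delta_aM^a_{t-}$, where $M^a$ counts its earlier shocks and $\lambda_a,\delta_a>0$. A shock strikes at most one name, choosing $i$ with probability $\omega_{ia}$. A name fails when first struck, or earlier from its idiosyncratic hazard.

The count $M_T^a$ is negative binomial. It is therefore Poisson with a gamma distributed mean $\xi_a$ of shape $\lambda_a/\delta_a$, and Poisson thinning gives (1). Theorem 4.1 applies if $\delta_a\le\lambda_a$ for all $a$. Theorem 4.3 applies for any fixed common parameters with $\delta>\lambda$, since its proof allows arbitrarily small column sums $\sum_i\omega_{ia}$. The boundary is the point at which the first shock doubles the rate of its sector.

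**5.3. Other parts of the distribution.** The cIS scheme also estimates $\mathrm P(\overline N_T=k)$. Theorem 4.1 has no analogue for this quantity unless $\mathrm{NP}=\mathrm{RP}$.

To see this, take a graph with $n$ edges. Put independent standard exponential factors on its vertices, and put a name with $\Lambda=A(\xi_u+\xi_v)$ on each edge $uv$. An edge set $S$ survives with probability $\prod_v(1+A\deg_Sv)^{-1}$. The probability that at least $\binom r2$ names survive is thus at least $(2Ar)^{-r}$ if there is an $r$-clique, and at most $2^nA^{-r-1}$ otherwise. With $A=2^{n+3}(2r)^r$, written in binary, a factor-two approximation detects the clique. Hence left tails are NP-hard to approximate under (LC), and by summation so are point probabilities.

## 6. Conclusion

Under log-concave frailty, forcing events one at a time and updating the factors gives an unbiased tail estimator whose sweep count depends only on $k$ and the accuracy. For independent stationary square-root factors, this covers exactly the tractable range, unless $\mathrm{NP}=\mathrm{RP}$. We have not optimized the constants or run numerical tests. Combining many frailties with direct contagion between names remains open, as does the case of loadings whose time profile varies across names.

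## A. Proofs

We use Prékopa's theorem that marginals of log-concave functions are log-concave [Pre73]. The letters $c$ and $C$ denote positive constants that may change from line to line.

### A.1. Proof of Theorem 3.1

**(i)** Since $\Lambda$ is affine in $\xi$, it suffices to work in the variable $\Lambda\in(0,\infty)^n$. Fix $j\ge1$. Write $N=\overline N_T$, $P_l=\mathrm P(N=l)$ and $F=\mathrm P(N\ge j)$, all given $\Lambda$.

Let $o_i=e^{\Lambda_i}-1$. Then $P_l=e^{-\sum_i\Lambda_i}e_l(o)$, where $e_l$ is the elementary symmetric polynomial. The sequence $(P_l)$ is log-concave by Newton's inequalities. Each $e_l$ is log-concave on the positive orthant [ML57].

For a direction $v$, let $V$ be the sum of $v_i$ over the surviving names. We have $\partial_iF=\mathrm P(N=j-1,\ i\text{ survives})$ and $\partial_i^2F=-\partial_iF$. Computing the mixed derivatives in the same way gives

$$\partial_vF=\mathrm E[V;N=j-1],$$

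$$\partial_v^2F=\sum_{i\ne l}v_iv_l\,\mathrm P(N=j-2,\ i\text{ and }l\text{ survive})-\mathrm E[V^2;N=j-1].$$

The sum equals $e^{-\sum\Lambda_i}\,v^\top\nabla^2e_j(o)v$, while $\partial_vF=e^{-\sum\Lambda_i}\,v\cdot\nabla e_j(o)$. Log-concavity of $e_j$ therefore bounds the sum by $(\partial_vF)^2/P_j$. Applying Cauchy–Schwarz to the last term yields

$$\partial_v^2F\le(\partial_vF)^2\,\frac{1-\rho}{P_j},\qquad\rho=\frac{P_j}{P_{j-1}} .$$

If $\rho\ge1$, the right side is nonpositive. If $\rho<1$, log-concavity of $(P_l)$ gives $F\le P_j/(1-\rho)$. In both cases $F\,\partial_v^2F\le(\partial_vF)^2$, so $F$ is log-concave.

For (4), add a name with cumulative hazard $y$. The log-probability of at least $j+1$ failures becomes

$$\log F_{j+1}+\log\big(1+(1-e^{-y})(1/G_j-1)\big).$$

This is concave in $(\Lambda,y)$ by what we just proved. At $y=0$, its Hessian in the directions $(v,y)$ has diagonal entries $\partial_v^2\log F_{j+1}$ and $-(1-G_j)/G_j^2$. The off-diagonal entry is $-\partial_vG_j/G_j^2$. The determinant is nonnegative, which gives (4).

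**(ii)** We use the dual norms

$$\|v\|_\xi=\max_a|v_a|/\xi_a,\qquad|\nabla h|_\xi=\sum_a\xi_a|\partial_ah| .$$

**Lemma A.1.** *If $\pi$ has a log-concave density on $(0,\infty)^d$ and $h$ is bounded and $C^1$, then $\operatorname{Var}_\pi h\le9\,\mathrm E_\pi|\nabla h|_\xi^2$.*

*Proof.* First consider a segment $\xi(t)$, $0\le t\le1$, in the open orthant. Let it carry a log-concave probability density $w$ that is positive on $(0,1)$. Put $u(t)=h(\xi(t))$. Each coordinate of $\xi(t)$ is positive and affine, so

$$\min(t,1-t)\,|u'(t)|\le|\nabla h|_{\xi(t)} .$$

Let $W$ be the distribution function of $w$ and $t_0$ its median. The functions $-\log(1-W)$ and $-\log W$ are convex, and they vanish at $0$ and $1$ respectively. Hence, for $t\le t_0$,

$$tw\ge-(1-W)\log(1-W)\ge W\log2,\qquad(1-t)w\ge-W\log W\ge W\log2 .$$

Integration by parts and Cauchy–Schwarz now give

$$\int_0^{t_0}(u-u(t_0))^2w\le4\int_0^{t_0}(u'W/w)^2w\le\frac4{\log^22}\int_0^{t_0}|\nabla h|^2_{\xi(t)}\,w .$$

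The interval $[t_0,1]$ is symmetric, and $4/\log^22<9$. This proves the inequality on segments.

For the general case, we may assume that the density $f$ is continuous with compact support in the open orthant. Indeed, multiply $f$ by cutoffs $\min(1,R\operatorname{dist}(\cdot,D_R^c))$, where the open convex sets $D_R$ are relatively compact in the interior of its support and exhaust it. Then let $R\to\infty$.

We use the localization lemma of [LS93]. If two continuous integrable functions on $\mathbb R^d$ have positive integrals, then both have positive integrals along some segment with weight $\ell^{d-1}$, where $\ell\ge0$ is affine.

Center $h$ and put $\Phi=h^2-9|\nabla h|_\xi^2$. Suppose that $\int\Phi f=2\delta>0$. Apply localization to $(\Phi-\delta+h/\epsilon)f$ and $(\epsilon^2-h)f$. Let $w\propto\ell^{d-1}f$, and shorten the segment to the support of $w$. Then

$$-\epsilon\sup_{\operatorname{supp}f}|\Phi|\le\mathrm E_wh\le\epsilon^2,\qquad\mathrm E_w\Phi\ge\delta-\epsilon .$$

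The segment inequality gives $\mathrm E_w\Phi\le(\mathrm E_wh)^2=O(\epsilon^2)$. This is a contradiction for small $\epsilon$. ∎

Now draw $\xi$ from $\pi_j$ and $z$ as in a sweep. The score of (3) in direction $v$ is $\mathcal S_v=\sum_av_a(m_a/\xi_a-s_a)$. Since $m$ and $s$ are bounded, we may differentiate (3) under the integral to get

$$\operatorname{Var}(\mathcal S_v\mid\xi)-\partial_v^2\log F_j=\mathrm E\Big[\sum_am_av_a^2/\xi_a^2\ \Big|\ \xi\Big]\le j\|v\|_\xi^2. \tag{7}$$

By (i), it follows that $\operatorname{Var}(\mathcal S_v\mid\xi)\le j\|v\|^2_\xi$.

For bounded $\phi(z)$, put $h(\xi)=\mathrm E[\phi\mid\xi]$. Then $\partial_vh=\operatorname{Cov}(\phi,\mathcal S_v\mid\xi)$, so $|\nabla h|_\xi^2\le j\operatorname{Var}(\phi\mid\xi)$. Lemma A.1 applies to $\pi_j$ and gives

$$\operatorname{Var}h\le9j\,\mathrm E\operatorname{Var}(\phi\mid\xi)=9j\,(\operatorname{Var}\phi-\operatorname{Var}h). \tag{8}$$

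Thus $B:\phi\mapsto\mathrm E[\phi\mid\xi]$ has squared norm at most $9j/(9j+1)$ on mean-zero functions. Since $K_j=BB^*$, statement (ii) follows. The chain on records, $B^*B$, obeys the same bound.

**(iii)** We use the Brascamp–Lieb inequality [BL76]. Suppose a probability density on an open convex set is $e^{-V}$ times a log-concave function, where $V$ is $C^2$ and $\nabla^2V\succ0$. Then $\operatorname{Var}h\le\mathrm E\langle(\nabla^2V)^{-1}\nabla h,\nabla h\rangle$ for square-integrable $h\in C^1$.

Let $\psi=\log G_j$. We have $G_j\le1$ and $\pi_{j+1}(1/G_j)=Y_j/Y_{j+1}$. Therefore $M(s)=\pi_{j+1}\big(e^{s(\psi-\pi_{j+1}\psi)}\big)$ is finite for $s\ge-1$.

Apply the inequality with $V=-\log F_{j+1}+\epsilon|\xi|^2$ and $h=e^{s\psi/2}$, and let $\epsilon\downarrow0$. By (4), $\nabla\psi\nabla\psi^\top\preceq\nabla^2V$. Hence

$$M(s)-M(s/2)^2\le\tfrac14s^2M(s).$$

Iterate this as in [AS94], noting that $M(s2^{-r})^{2^r}\to1$. For $-1\le s<2$ we obtain

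$$M(s)\le\prod_{r\ge0}(1-s^24^{-r-1})^{-2^r}<\infty .$$

The first claim follows, because $\pi_j(g_j^{5/2})=M(3/2)\,M(-1)^{3/2}$.

For the second claim, let $W$ be the sum of the $n-j$ smallest $\Lambda_i$, and let $\rho=P_{j+1}/P_j=e_{j+1}(o)/e_j(o)$. Every set of $j+1$ names contains one of these $n-j$ names. So $\rho$ is at most the sum of their $o_i$, which is at most $e^W-1$. Also

$$(j+1)e_{j+1}(o)=\sum_{|S|=j}\Big(\prod_{i\in S}o_i\Big)\sum_{i\notin S}o_i\ge We_j(o).$$

Next, $\rho/(1+\rho)\le G_j\le\rho$. The first inequality uses $F_{j+1}\ge P_{j+1}$, and the second uses log-concavity of $(P_l)$. With $U=\min(1,W)$, we conclude that

$$U/(j+2)\le G_j\le2U .$$

The function $U$ is positive and concave in $\xi$, so $t\mapsto\pi_j(U>t)$ is log-concave. It equals $1$ at $t=0$ and is at most $1/2$ at $t=2\pi_j(U)$. Therefore $\pi_j(U>2r\pi_j(U))\le2^{1-r}$ for all $r\ge0$. Integration gives $\|U\|_q\le6q\,\pi_j(U)$, which proves the claim. ∎

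### A.2. Proof of Theorem 4.1

The normalized weights have no uniform upper bound. We therefore track the second moment through a slowly decreasing family of $L^p$ norms.

**Lemma A.2.** *Let $\pi_0,\dots,\pi_J$ be probability measures with $\pi_{j+1}=g_j\pi_j$, where $g_j=G_j/\pi_j(G_j)$. For $j<J$, suppose that:*

- *$\|g_j\|_{L^{5/2}(\pi_j)}\le A$, and $\|g_j\|_{L^q(\pi_j)}\le AJq$ for all $q\ge1$;*
- *$K_j$ is reversible for $\pi_j$, with norm at most $1-\gamma$ on mean-zero functions.*

*Run Algorithm 1 with these objects, starting from $\pi_0$ and returning zero if all weights at some level vanish. Then $\mathrm E\hat Y_j=\prod_{i<j}\pi_i(G_i)$. If $L\ge CJ/\gamma$, the relative variance of each $\hat Y_j$ is at most $CJ/(\gamma L)$. Here $C$ depends only on $A$.*

*Proof.* Rescale so that $G_j=g_j$. Let $x_j$ be the state from which level $j$ starts. Induction and the invariance of $\pi_j$ give $\mathrm E[\hat Y_j\phi(x_j)]=\pi_j(\phi)$ for all $\phi\ge0$. This proves unbiasedness.

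Fix $j$, and write $g=g_j$ and $K=K_j$. For a stationary $K$-chain $(y_l)$, define

$$\mathcal Tv(y)=\frac1{L^2}\sum_{l,l'=1}^L\mathrm E\big[v(y_0)g(y_{l'})\mid y_l=y\big].$$

Averaging over the selection step and using reversibility shows, by induction, that

$$\mathrm E[\hat Y_j^2\phi(x_j)]=\pi_j(u_j\phi),\qquad u_0=1,\quad u_{j+1}=\mathcal TK^Lu_j .$$

Set $q=24J$ and $1/p_j=2/3+2j/q$, so that $p_j\in[4/3,3/2]$. Unmarked norms below refer to $\pi_j$.

The operator $K^l-\pi_j$ has norm at most $e^{-\gamma l}$ on $L^2$, and at most $2$ on $L^1$ and $L^\infty$. By Riesz–Thorin interpolation,

$$\|K^l-\pi_j\|_{p\to p}\le2e^{-\gamma l/2},\qquad4/3\le p\le4. \tag{9}$$

Since $\mathcal T1=L^{-2}\sum_{l,l'}K^{|l-l'|}g$, it follows that $\|\mathcal T1-1\|_{5/2}\le12A/(\gamma L)$. Hölder's inequality gives $\pi_j(g|w|^{3/2})\le A\|w\|_{5/2}^{3/2}$ for every $w$. Hence

$$\|\mathcal T1\|_{L^{p_{j+1}}(\pi_{j+1})}\le1+\frac{12A^2}{\gamma L}. \tag{10}$$

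For general $v$, put $1/r=1/p_j+1/q$. Hölder's inequality, conditional Jensen and $\|g\|_q\ge1$ give

$$\|\mathcal Tv\|_{L^{p_{j+1}}(\pi_{j+1})}\le\|g^{1/p_{j+1}}\|_q\,\|\mathcal Tv\|_r\le\|g\|_q^2\,\|v\|_{p_j}. \tag{11}$$

Split $K^Lu_j$ into its mean and the remainder. Apply (10) to the first part, and (9) and (11) to the second. This yields

$$\|u_{j+1}\|_{L^{p_{j+1}}(\pi_{j+1})}\le\Big(1+\frac{12A^2}{\gamma L}+2(24AJ^2)^2e^{-\gamma L/2}\Big)\|u_j\|_{L^{p_j}(\pi_j)} .$$

If $\gamma L\ge J$, the bracket is at most $1+C/(\gamma L)$. Thus $\mathrm E\hat Y_j^2=\pi_j(u_j)\le\exp(CJ/(\gamma L))$, and the lemma follows after enlarging $C$. ∎

By Theorem 3.1, the lemma applies with $J=k$, $\gamma=1/(9k)$ and an absolute constant $A$. The cost of a sweep is verified in Appendix B.1. ∎

### A.3. Proof of Theorem 4.2

Let $Z=\sum_ic_iN_T^i$, $\mathcal E=\{Z\ge x\}$ and $p=1-e^{-b}\ge b/2$. Put $H(\xi)=\mathrm P(\mathcal E\mid\xi)$. The conditional Chernoff bound used in [GL05] is

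$$\bar H(\xi)=\inf_{t\ge0}\ e^{-tx}\prod_i\big(e^{tc_i}-(e^{tc_i}-1)e^{-\Lambda_i}\big).$$

Each term of the product is positive and concave in $\xi$. So $\log\bar H$ is an infimum of concave functions, and $\bar H$ is log-concave.

**Lemma A.3.** *$\ p^2\bar H/(16n^2)\le H\le\bar H$.*

*Proof.* Only the lower bound needs proof. If $x=\sum c_i$, then $H=\bar H$. Otherwise the infimum is attained at some $t\ge0$. Let $\mathrm Q$ be the conditional law tilted by $e^{tZ}$. Under $\mathrm Q$, the names fail independently with probabilities $r_i\ge p$.

Put $D=\max_ic_i(1-r_i)$. Then $Z-\mathrm E^{\mathrm Q}Z\le nD$. Conditioning on one name and using Jensen's inequality gives $\mathrm E^{\mathrm Q}(Z-\mathrm E^{\mathrm Q}Z)^+\ge pD$. Hence

$$s:=\mathrm Q(Z\ge\mathrm E^{\mathrm Q}Z)\ge p/n .$$

If $t=0$, then $\mathrm E^{\mathrm Q}Z\ge x$ and $\bar H=1$, so we are done.

If $t>0$, then $\mathrm E^{\mathrm Q}Z=x$. Put $X=t(Z-x)$ and $a_i=tc_i$. We have

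$$H/\bar H=\mathrm E^{\mathrm Q}[e^{-X};X\ge0],\qquad1-r_i\le e^{-a_i}/p .$$

If name $i$ fails and is pivotal for $\mathcal E$, then $0\le X<a_i$. The Efron–Stein inequality therefore gives

$$s(1-s)\le\sum_i(1-r_i)\,\mathrm Q(i\text{ fails and is pivotal})\le\frac np\,\frac H{\bar H}.$$

If $1-s\ge p/(2n)$, this yields $H/\bar H\ge p^2/(4n^2)$.

Otherwise $s\ge1/2$. Since $\operatorname{Var}^{\mathrm Q}X\le\sum_ia_i^2e^{-a_i}/p\le n/p$, we have

$$\mathrm E^{\mathrm Q}X^+=\mathrm E^{\mathrm Q}X^-\le\sqrt{(1-s)n/p}\le1 .$$

By Jensen's inequality, $H/\bar H\ge se^{-1/s}\ge e^{-2}/2>1/16$. ∎

*The levels.* Let the record $z$ now list all events in $[0,1]$. Its density has the product form in (3), with $s_a=\sum_i\omega_{ia}\min(U_i,1)$. Let $\mathrm P_h$ be the model with every $b_i$ increased by $h$.

Take equally spaced values $\log(2n)=h_1>\dots>h_J=0$, where $J=1+\lceil nb^{-1}\log(2n)\rceil$. The step $\Delta$ is at most $b/n$. We apply Lemma A.2 on the space of records, with $\pi_0=\mathrm P_{h_1}$ and $\pi_j=\mathrm P_{h_j}(\cdot\mid\mathcal E)$ for $j\ge1$.

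The first weight is $G_0=1_{\mathcal E}$. Its mean is at least $1/2$, because all names fail with at least that probability. For $j\ge1$, the weight is the likelihood ratio

$$G_j(z)=\exp\Big(\Delta\sum_i\min(U_i,1)\Big)\prod_{i\text{ fails with cause }0}\Big(1-\frac\Delta{b_i+h_j}\Big).$$

It lies in $[1/e,e]$, since $\Delta/(b_i+h_j)\le1/(n+1)$. The moment conditions therefore hold with $A=e^2$. The product of the means is $\mathrm P(\mathcal E)$.

*The kernels.* At level zero, use independent draws. At later levels, draw $\xi$ given $z$, and then draw $z$ given $\xi$ and $\mathcal E$.

Lemma A.3 holds in each model $\mathrm P_h$. Comparing $H\mu$ with $\bar H\mu$ shows that the law of $\xi$ given $\mathcal E$ satisfies Lemma A.1 with constant $144n^2/p^2$ in place of $9$.

The score satisfies $|\mathcal S_v|\le\|v\|_\xi(n+\sum_i\Lambda_iU_i)$. Given $\xi$, $\mathcal E$ and the other clocks, $U_i$ is either unconstrained or conditioned to be at most $1$. So $\Lambda_iU_i$ has conditional second moment at most $2$, and the score has conditional variance at most $6n^2\|v\|_\xi^2$. The argument for (8) now gives

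$$\gamma\ge(1+864n^4/p^2)^{-1}.$$

Lemma A.2 requires $O(J^2/(\gamma\varepsilon^2))$ sweeps, which is the stated number.

*The cost.* To draw the failed set given $\xi$ and $\mathcal E$, propose from a tilted law and accept with probability $e^{-t(Z-x)}1_{\mathcal E}$. The logarithm of the Chernoff expression is convex and $\sum_i c_i$-Lipschitz in $t$. Beyond $t=\log(2n/p)/\min_i c_i$, it decreases by at most $1/2$. Bisection therefore finds, within the stated cost, a $t$ whose Chernoff value is at most $e\bar H$. By Lemma A.3, the expected number of proposals is $O(n^2/p^2)$. ∎

### A.4. Proof of Theorem 4.3

We first build an approximately binary variable from a bounded number of factors. Fix an integer $r>1/(1-\alpha)$.

**Lemma A.4.** *Let $(\xi_1,\dots,\xi_r,\xi_1',\dots,\xi_r')$ have law proportional to $\prod_{i,j}(\xi_i+\xi_j')^M\,\nu^{\otimes2r}$. Put $t=rM/\beta$, $x_i=\xi_i/t$ and $y_j=\xi_j'/t$. As $M\to\infty$, every joint moment of $(x_1,y_1)$ converges to that of the uniform law on $\{(1,0),(0,1)\}$.*

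*Proof.* Let $\tilde\nu(dy)=e^{\beta y}\nu(dy)$. By (5), for a sufficiently large constant $h$,

$$\tilde\nu((y,y+1])\le C(1+y)^{\alpha-1}\quad(y\ge0),\qquad\tilde\nu((y,y+h])\ge cy^{\alpha-1}\quad(y\ge1). \tag{12}$$

The law in the lemma is proportional to the measure $e^{-M\Phi}\tilde\nu^{\otimes2r}$, where

$$\Phi=\sum_{i,j}I(x_i+y_j),\qquad I(s)=s-1-\log s .$$

We make three estimates for this measure.

First, consider the set where all $\xi_i\in(t,t+\sqrt M]$ and all $\xi_j'\in(\sqrt M,2\sqrt M]$. There $M\Phi\le C$. By (12), the total mass is at least

$$c\,M^{r(\alpha-1/2)}M^{r\alpha/2}. \tag{13}$$

Second, fix $\delta\in(0,1/2)$, and let the constants depend on it. Consider the set where some $|x_i+y_j-1|>\delta/4$. There $\Phi\ge c$. We also have $\Phi\ge\frac12\sum_i(x_i+y_i)-C$ everywhere. The integral of $e^\Phi$ over this set is therefore at most

$$e^{-c(M-2)}\int e^{-\Phi}d\tilde\nu^{\otimes2r}\le CM^{2r}e^{-cM}.$$

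Every fixed monomial in $(x_1,y_1)$ is at most $Ce^\Phi$. By (13), this set contributes nothing to any limiting moment.

Third, consider the part of the remaining set where $x_1,y_1\ge\delta$. There all $x_i$ and $y_j$ lie in $[\delta/2,2]$, and

$$MI(x_i+y_j)\ge c(\xi_i+\xi_j'-t)^2/M .$$

Keep only the $2r-1$ terms with $i=1$ or $j=1$. They form a spanning tree. Integrate from its leaves toward $\xi_1$. By (12), each variable other than $\xi_1$ contributes at most $CM^{\alpha-1/2}$, and $\xi_1$ contributes at most $CM^\alpha$. After division by (13), this part has probability at most

$$CM^{(1-r(1-\alpha))/2}\to0 .$$

On what is left, $(x_1,y_1)$ is within $O(\delta)$ of $(1,0)$ or $(0,1)$. The two points have equal weight by symmetry. Let $\delta\downarrow0$. ∎

*The reduction.* There is $\delta_0>0$ such that it is NP-hard to approximate the maximum cut size of a cubic graph on $N$ vertices within $\delta_0N$ [BK99]. Given such a graph, we build an instance using integers $R$ and $M$ and a rational $\epsilon>0$. These are chosen in that order and depend only on $\nu$.

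- Each vertex $v$ has $2r$ factors $\xi_{v,i},\xi'_{v,j}$. For each pair $(i,j)$, it has $M$ names with $\Lambda=\epsilon(\xi_{v,i}+\xi'_{v,j})$.
- Each edge $uv$ has $R$ names with $\Lambda=\epsilon(M+\xi_{u,1}+\xi_{v,1})$, and $R$ names with $\Lambda=\epsilon(M+\xi'_{u,1}+\xi'_{v,1})$.

Thus $n=(r^2M+3R)N$, and each factor affects at most $D=rM+3R$ names.

We have $\Lambda e^{-\Lambda}\le1-e^{-\Lambda}\le\Lambda$. The polynomial $\prod_i\Lambda_i$ has nonnegative coefficients and degree at most $D$ in each factor. Comparing its monomials one at a time gives

$$1\ge\frac{Y_n}{\mathrm E\prod_i\Lambda_i}\ge e^{-\epsilon Mn}\Big(\min_{m\le D}\frac{\int y^me^{-\epsilon Dy}\,d\nu}{\int y^m\,d\nu}\Big)^{2rN}\ge e^{-N}, \tag{14}$$

once $\epsilon$ is small enough.

Put $a=M/t=\beta/r$. For a constant $B>0$ that does not depend on the graph,

$$\mathrm E\prod_i\Lambda_i=B^N\,\mathrm E\prod_{uv}(a+x_u+x_v)^R(a+y_u+y_v)^R, \tag{15}$$

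where the pairs $(x_v,y_v)$ are independent copies of $(x_1,y_1)$ from Lemma A.4.

Fix all pairs but one. The product in (15) is then a polynomial of degree at most $6R$ in the remaining pair. Its coefficients are nonnegative, and their sum is at most $(1+1/a)^{6R}$ times its constant term. For large $M$, Lemma A.4 therefore shows that replacing this pair by its limit changes the expectation by a factor in $[1/e,e]$. This holds uniformly in the other pairs.

Replace the pairs one after another. In the limit, a cut edge contributes $(a+1)^{2R}$ and an uncut edge contributes $(a(a+2))^R$. The average over the $2^N$ cuts lies between $2^{-N}$ times the largest term and the largest term. With $\rho=(a+1)^2/(a(a+2))>1$, equations (14) and (15) give

$$\big|\log Y_n-B'N-R\log\rho\cdot\operatorname{maxcut}\big|\le3N,$$

where $B'$ does not depend on the graph.

Choose $R$ with $R\log\rho\ge10/\delta_0$. Using fixed rational approximations of the constants, an estimate of $\log Y_n$ within $N$ then determines the maximum cut size within $\delta_0N$. The theorem follows with $c=1/(r^2M+3R)$. ∎

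### A.5. Proof of Corollary 5.1

Let $\xi=\int_0^T\eta_t\,dt$ and $\alpha=2\kappa\theta/\sigma^2$. We use a series expansion of the kind found in [GK11]. The bond price formula of [CIR85] has the form

$$\mathrm E[e^{-u\xi}\mid\eta_0]=\exp(-\alpha A(u)-\eta_0B(u)),$$

where $A$ and $B$ depend only on $\kappa$, $\sigma$ and $T$.

For $\alpha=1/2$, the process $\eta$ is the square of the Gaussian process $dO_t=-\frac\kappa2O_t\,dt+\frac\sigma2\,dW_t$. Let $\lambda_1\ge\lambda_2\ge\dots>0$ be the summable eigenvalues of its covariance operator on $L^2[0,T]$. The Karhunen–Loève expansion identifies

$$A(u)=\sum_l\log(1+2\lambda_lu),\qquad B(u)=\sum_l\frac{\zeta_l\lambda_lu}{1+2\lambda_lu}$$

for some $\zeta_l\ge0$. Hence, for every $\alpha$ and every fixed $\eta_0$,

$$\xi\overset{d}{=}\sum_l\lambda_l\chi_l. \tag{16}$$

Here the $\chi_l$ are independent chi-squared variables with $2\alpha$ degrees of freedom and noncentrality $\eta_0\zeta_l$.

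The stationary law of $\eta_0$ is gamma with shape $\alpha$ and rate $2\kappa/\sigma^2$. Under it, the Laplace transform of $\xi$ is the $\alpha$th power of a function that does not depend on $\alpha$. Taking $\alpha=1/2$ again gives (16). The $\chi_l$ are now central, and the eigenvalues are those of the stationary process $O$.

**(i)** A noncentral chi-squared density with at least two degrees of freedom is log-concave; see [Yu11, Theorem 1]. Log-concavity is preserved by convolution, nondegenerate weak limits and products. So (LC) holds when every $\alpha\ge1$.

**(ii)** In both cases the $\chi_l$ are central. The covariance kernel is positive almost everywhere, so $\lambda_1>\lambda_2$ by the Perron–Frobenius theorem for integral operators. Thus $\xi=\Gamma+S$, where $\Gamma$ is gamma with shape $\alpha$ and rate $\beta=1/(2\lambda_1)$. The remainder $S\ge0$ is independent of $\Gamma$, and $\mathrm Ee^{\beta'S}<\infty$ for some $\beta'>\beta$.

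The lower bound in (5) follows from $\xi\ge\Gamma$. For the upper bound, use $1+y\le(1+(y-S)^+)(1+S)$ to get

$$\mathrm P(\xi>y)\le C\,\mathrm E\big[(1+(y-S)^+)^{\alpha-1}e^{-\beta(y-S)}\big]\le C(1+y)^{\alpha-1}e^{-\beta y}\,\mathrm E\big[(1+S)^{1-\alpha}e^{\beta S}\big].$$

The last expectation is finite. ∎

## B. Computational Details

**B.1. Records and weights.** Given $\xi$, put $p_i=1-e^{-\Lambda_i}$. Let $R_i(l)$ be the probability of at least $l$ failures among names $i,\dots,n$, with $R_i(l)=1$ for $l\le0$. The recursion

$$R_i(l)=p_iR_{i+1}(l-1)+(1-p_i)R_{i+1}(l)$$

computes these values for $l\le j+1$ in $O(nk)$ operations. It gives $G_j=R_1(j+1)/R_1(j)$.

To draw the record, visit the names in order. If $l$ more failures are required, let name $i$ fail with probability $p_iR_{i+1}(l-1)/R_i(l)$. Give each failed name an exponential time conditioned to be at most $1$. Keep the $j$ earliest, and draw their causes. Computing $\Lambda$, $m$ and $s$ takes $O(nd)$ further operations.

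**B.2. Factor draws.** For a gamma factor with shape $\alpha$ and rate $\beta$, the law (2) is gamma with shape $\alpha+m$ and rate $\beta+s$. For a square-root factor, let $\varphi$ be the explicit Laplace transform of $\xi_a$. The tilted law has transform $\varphi^{(m)}(s+u)/\varphi^{(m)}(s)$, and can be drawn by Fourier inversion as in [BK06].

Unbiasedness refers to exact draws, but inverse-polynomial accuracy suffices for approximation. Suppose each coordinate is drawn within a factor $e^{\pm\rho}$, except with probability $\rho$. By (4) and (7), such a perturbation changes $\log G_j$ by at most $\sqrt k\rho$. It changes the law of the record by at most $\sqrt k\rho$ in total variation. The exact and perturbed runs of Algorithm 1 can therefore be coupled to share all records and selections, except with probability $O(kL(d+\sqrt k)\rho)$. Their outputs then agree within a factor $\exp(k^{3/2}\rho)$.

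This accuracy needs only polynomially many transform evaluations. Scale the tilted variable to have mean one. By log-concavity it has a bounded second moment, and it lies below $\delta$ with probability $O(\delta)$. So inverse-polynomial additive accuracy is enough. It is obtained by smoothing with a narrow Gaussian and evaluating the Fourier integral by a Riemann sum.
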